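# Coverability: Complete Certificates and the Limits of Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverability, introduced by Chatterjee and Piterman, asks for a reactive system that realizes a specification and produces every word of a required regular language. They characterized the solvable instances when there is no specification and gave a sufficient condition for deterministic Büchi specifications. We give an exact characterization for all ω-regular specifications: a solution exists if and only if a finite certificate of weights and ranks exists, and in that case there is a finite-state solution. We then determine the complexity of the problem when both languages are given by deterministic automata. It is NP-complete with no specification, Ackermann-complete for safety and for reachability specifications, and $\Sigma^0_1$-complete, hence undecidable, for Büchi and for parity specifications. Thus finite memory always suffices, but for Büchi specifications its size has no computable bound. The Ackermann and $\Sigma^0_1$ lower bounds hold with three inputs, two outputs, and the requirement to produce all output words.

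## 1 Introduction

*Realizability and coverability.* The realizability problem asks for a system that answers each input by an output so that all resulting computations satisfy a specification [PR89]. The specification limits the behaviors of the system from above. Chatterjee and Piterman [CP18] added a limit from below: every word of a required language must be the output of the system on some input sequence. They called this *coverability*. Their motivations were models that have to reproduce observed biological behavior, and synthesized systems that satisfy their specification vacuously.

The problem involves counting. A system with $k$ inputs has $k^n$ input sequences of length $n$, and each of them produces only one of the required words.

*What is known.* When there is no specification, the required language is coverable if and only if its deterministic automaton has an integer *weight distribution* [CP18, Theorem 2]. This puts the problem in NP. For deterministic Büchi specifications, [CP18, Theorems 3 and 4] combine weights with a ranking into a condition that is sufficient only. That paper asks whether finite memory suffices, whether its size can be bounded, and whether richer specifications can be handled. We know of no later work that answers these questions or gives a complexity lower bound.

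*Motivating example.* Let the inputs be $0,1$ and require the words $ab$ and $ac$. The specification says that the first output is $a$, and that the second is $b$ if the first input was $0$ and $c$ otherwise. A solution exists. However, the two histories with output $a$ lead to different states of the specification, and no number of histories in just one of these states can produce both continuations. The weights of [CP18] count histories that share a state of the specification. An exact characterization has to count mixtures of states.

*Our results.* We extend the characterization of [CP18, Theorem 2] to every deterministic parity specification, and so to every ω-regular or LTL specification (Theorem 3). Our certificates attach a vector of weights to each value of a finite memory, and they yield finite-state solutions. We also determine the complexity of the problem for deterministic automata.

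| Specification | [CP18] | This paper |
|---|---|---|
| none | exact condition, in NP | NP-complete (Theorem 2) |
| safety or reachability | sufficient condition | exact condition, Ackermann-complete (Theorem 5) |
| Büchi | sufficient condition | exact condition, $\Sigma^0_1$-complete (Theorem 4) |
| parity | not treated | exact condition, $\Sigma^0_1$-complete (Theorem 4) |

Undecidability needs very little beyond the decidable cases. It holds for specifications in which the first input selects either a safety property or the property "eventually output 1".

*Related work.* Our ranks are the signatures, or progress measures, of [EJ91, KK91]. Folding an infinite tree by a well-quasi-order is a standard idea from well-structured systems [FS01]. We apply it to multisets of states that carry ordinal ranks, so that folding preserves the parity condition. Our lower bounds with a specification rest on results of Mayr [May03] and Schnoebelen [Schn10] about unreliable counter machines. What we add is a simulation of these machines by covering. Lasota et al. [LLPP26] use well-quasi-orders and lossy counter machines for similar purposes in timed synthesis. Populations of tokens on an automaton are studied in [BDGG17, HIK24], and the coverage games of [KS25] distribute finitely many objectives among agents. In those models the population is given at the start. Here it multiplies at every step and must be divided among the output letters.

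## 2 Background

**Trees and Systems.** Let $\Upsilon$ and $\Sigma$ be nonempty finite sets of inputs and outputs, and let $k=|\Upsilon|$. A *system* is a labeled tree $\tau:\Upsilon^+\to\Sigma$. The *output word* of a node $x=v_1\cdots v_n$ is $\tau(v_1)\tau(v_1v_2)\cdots\tau(x)$, and that of the root is $\varepsilon$. The *computation* of a branch $v_1v_2\cdots$ is $(v_1,\tau(v_1))(v_2,\tau(v_1v_2))\cdots$. A system is *finite-state* if a finite Mealy machine computes it.

A *forest* is a finite family of such trees. Given a tree or a forest, $X_u$ denotes the finite set of nodes with output word $u$. The tree or forest *covers* $L\subseteq\Sigma^*$ if $X_u\ne\emptyset$ for all $u\in L$.

**Automata.** The required language is given by a deterministic automaton $\mathcal D=\langle\Sigma,Q,\eta,q_0\rangle$ with a partial transition function. Its language $L(\mathcal D)$ consists of the words $u$ for which $\eta(q_0,u)$ is defined. We write $\mathcal D_q$ for $\mathcal D$ with initial state $q$.

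The specification is a deterministic parity automaton (DPW) $B=\langle\Upsilon\times\Sigma,S,\delta,s_0,\kappa\rangle$, with $\delta$ total and coloring $\kappa:S\to\mathbb N$. A run is accepting if the least color that it sees infinitely often is even. We use the following special cases.

- A *Büchi* automaton (DBW) has colors in $\{0,1\}$. It is *weak* if the color is constant on each strongly connected component.
- A *safety* automaton has a sink $\bot$ of color 1, and all other states have color 0.
- A *reachability* automaton has a sink $\top$ of color 0, and all other states have color 1.

Every ω-regular language has a DPW.

**Realizability and Coverability.** A system *realizes* $B$ if $B$ accepts all its computations. The *state* $s(x)$ of a node is given by $s(\varepsilon)=s_0$ and $s(xv)=\delta(s(x),(v,\tau(xv)))$. The *color* of $x$ is $\kappa(s(x))$. In a forest, each root is given its own start state.

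**Definition 1.** *A solution of $(\mathcal D,B)$ is a system that realizes $B$ and covers $L(\mathcal D)$.*

In [CP18] the required language is given by a state-labeled transducer, and the root of the tree has a label. That label is forced. Deleting it, advancing $B$ by one step, and moving the labels of the transducer to incoming edges gives our formulation. Conversely, one adds a root label and stores the last letter in the state of $\mathcal D$. For deterministic transducers both translations are polynomial. Nondeterministic ones can be determinized first.

**Well-Quasi-Orders.** A sequence $a_0,a_1,\ldots$ in a quasi-order is *bad* if there are no $i<j$ with $a_i\le a_j$. A *well-quasi-order* (wqo) has no infinite bad sequence. Every subset $A$ of a wqo has a finite subset $A'$ such that each element of $A$ is above an element of $A'$. Well-orders are wqos, and so are finite products and finite disjoint unions of wqos. Order finite multisets over a wqo by the existence of an injection that sends each element to an element above it. By Higman's lemma this is again a wqo [Hig52].

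Let $\mathrm{Ack}$ be the Ackermann function. The class ACKERMANN consists of the problems decidable in time $\mathrm{Ack}(f(n))$ for a primitive recursive $f$. Completeness refers to primitive recursive many-one reductions. The class is closed under complement and is unchanged if we allow time elementary in such a bound [Schm16].

We order $Q\times\mathbb N^S$ by equality on $Q$ and componentwise on $\mathbb N^S$. We use the following case of the length function theorem for Dickson's lemma.

**Theorem 1.** [FFSS11, Schm16] *There is a primitive recursive $f$ with the following property. If $n\ge\max(2,|Q|,|S|)$, then every bad sequence $a_0,a_1,\ldots$ in $Q\times\mathbb N^S$ in which the entries of $a_i$ are at most $n^{i+1}$ has length at most $\mathrm{Ack}(f(n))$.*

## 3 Simple Covering

We begin with the case of no specification. A *weight distribution* for $\mathcal D_q$ assigns a positive integer $w(q')$ to each state $q'$ reachable from $q$, such that

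$$k\cdot w(q')\ \ge \sum_{\sigma:\ \eta(q',\sigma)\text{ defined}} w(\eta(q',\sigma)).$$

The next lemma is [CP18, Theorem 2], stated for forests and with the same argument.

**Lemma 1.** *A forest of $n$ trees can cover $L(\mathcal D_q)$ if and only if $\mathcal D_q$ has a weight distribution with $w(q)\le n$.*

*Proof.* $\Leftarrow$ By induction on $u\in L(\mathcal D_q)$, reserve $w(\eta(q,u))$ nodes with output word $u$. The inequality says that they have enough children for all one-letter extensions of $u$.

$\Rightarrow$ Let $w(q')$ be the least $|X_u|$ over words $u$ with $\eta(q,u)=q'$. Then $w(q)\le n$. For a word $u$ attaining the minimum, $k|X_u|=\sum_\sigma|X_{u\sigma}|$ gives the inequality. ∎

If $|\Sigma|\le|\Upsilon|$, every language is coverable. If $|\Upsilon|=1$, then $L(\mathcal D)$ is coverable exactly when no reachable state has two outgoing transitions. In every other case the NP bound of [CP18] is tight. Inequalities with ceilings are a known source of NP-hardness in scheduling [ER08]. We give a direct reduction, because we can divide only by the fixed number $k$.

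**Theorem 2.** *For all fixed alphabets with $|\Sigma|>|\Upsilon|\ge2$, deciding whether some system covers $L(\mathcal D)$ is NP-complete.*

*Proof.* Membership is [CP18, Corollary 1]. We reduce from 3SAT.

A *circuit* is acyclic. It has one input $r$, the constant $1$, and gates $g+g'$ and $\lceil g/k\rceil$. It computes a nondecreasing function on the positive integers. Multiplication by a positive integer $a$ takes $O(\log a)$ gates, and $\lceil g/k^j\rceil$ takes $j$ gates.

*From circuits to automata.* Let $H$ and $J$ be circuits with a common input, and suppose that $J$ uses this input. Take their gates as the states of $\mathcal D$, with the output gate of $J$ initial. The edges are as follows.

- The constant $1$ has no outgoing edge.
- A gate $\lceil g/k\rceil$ has one edge, to $g$.
- A gate $g+g'$ has an edge to $g$, an edge to $g'$, and $k-1$ self-loops.
- The input has $k$ edges to the output gate of $H$.

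At most $k+1$ edges leave a state, so we can label them by distinct letters. The weight inequalities are

$$w(\lceil g/k\rceil)\ge\lceil w(g)/k\rceil,\qquad w(g+g')\ge w(g)+w(g'),\qquad w(r)\ge w(H).$$

By induction, a weight distribution gives each reachable gate at least its value on input $w(r)$. Conversely, if $H(r)\le r$, then the values of the gates on $r$ form a weight distribution. By Lemma 1, $L(\mathcal D)$ is coverable if and only if

$$H(r)\le r\ \text{ and }\ J(r)=1\quad\text{for some integer } r\ge1. \tag{1}$$

*Simulating subtraction.* Let $\varphi$ have variables $z_0,\ldots,z_{n-1}$, where $n\ge1$, and three literals in each clause. Put $K=k^n$ and $I=\{K,\ldots,2K-1\}$. A *representation* of $f:I\to\mathbb Z$ is a circuit $G$ and an integer $N\ge0$ such that $f(r)=G(r)-Nr$ on $I$.

The functions $1$, $r$ and $-r=r-2r$ have representations. Representations can be added. They can also be divided, because

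$$\left\lceil\frac{G-Nr}{k^j}\right\rceil=\left\lceil\frac{G+(k^j-1)Nr}{k^j}\right\rceil-Nr .$$

Dividing $-r$ gives a representation of $-\lfloor r/k^i\rfloor$. For $i=n$ this is the constant $-1$ on $I$. We then obtain $\lfloor r/k^i\rfloor=\lceil(r+1)/k^i\rceil-1$. Hence the base-$k$ digits

$$d_i=\lfloor r/k^i\rfloor-k\lfloor r/k^{i+1}\rfloor\qquad(0\le i<n)$$

and their negatives have representations.

Let $r\in I$ encode the assignment in which $z_i$ is true if and only if $d_i\ne0$. Every assignment has an encoding. The indicator that the literal $z_i$ is false is $\lceil(1-d_i)/k\rceil$, and the indicator that $\neg z_i$ is false is $\lceil d_i/k\rceil$. If $f_1,f_2,f_3$ are these indicators for the literals of a clause, then $\lceil(f_1+f_2+f_3-2)/k^2\rceil$ is the indicator that the clause is violated. So we can compute in polynomial time a representation $(G,N)$ of the number $F(r)$ of violated clauses.

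*Confining $r$ to $I$.* Put $C=NK+1$, $N'=N+C$, and $G'=G+C+C\lceil(K-1)r/K\rceil$. For every $r\ge1$,

$$G'(r)-N'r=G(r)-Nr+C\,(1-\lfloor r/K\rfloor).$$

This is positive for $r<K$ and equals $F(r)$ on $I$. Take the least $m$ with $k^m>N'$, and set

$$H=\left\lceil\frac{G'+(k^m-N')r}{k^m}\right\rceil,\qquad J=\left\lceil\frac{r+(k-2)K+1}{k^{n+1}}\right\rceil .$$

Then $H(r)\le r$ if and only if $G'(r)\le N'r$, and $J(r)=1$ if and only if $r<2K$. Thus (1) holds exactly when $F(r)=0$ for some $r\in I$, that is, when $\varphi$ is satisfiable. ∎

## 4 Coverability with Parity Realizability

We now add a specification. We first characterize the solvable instances. We then simulate counter machines by covering, and use the simulation to determine the complexity.

### 4.1 Coverability with Finite Memory

Let $O$ be the set of odd colors of $B$. A *ranked state* is a pair $(s,d)$, where $s\in S$ and $d$ maps $O$ to ordinals. We write $(s,d)\xrightarrow{v,\sigma}(s',d')$ if

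- $s'=\delta(s,(v,\sigma))$,
- $d(j)\ge d'(j)$ for every $j\in O$ with $j\le\kappa(s)$, and
- $d(\kappa(s))>d'(\kappa(s))$ in case $\kappa(s)$ is odd.

We write $(s,d)\sqsubseteq(s',d')$ if $s=s'$ and $d\le d'$ pointwise. These relations have two properties.

**(F1)** Every infinite sequence of steps satisfies the parity condition. Indeed, suppose that the least color $j$ seen infinitely often is odd. From some point on, $d(j)$ never increases and it decreases infinitely often, which is impossible.

**(F2)** If $p\xrightarrow{v,\sigma}p'$ and $p''\sqsubseteq p'$, then $p\xrightarrow{v,\sigma}p''$.

**Definition 2.** A *vector weight-ranking* for $\mathcal D$ and $B$ consists of:

- a finite set $P$ of ranked states with ranks in $\mathbb N$, and an element $p_0\in P$ with state $s_0$;
- a finite memory $M$, an element $m_0\in M$, and states $q_m\in Q$ for $m\in M$, with $q_{m_0}=q_0$;
- an update $\mu(m,\sigma)\in M$, defined exactly when $\eta(q_m,\sigma)$ is, with $q_{\mu(m,\sigma)}=\eta(q_m,\sigma)$;
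- weights $w(m,p)$ and $w(m,p,v,\sigma,p')$ in $\mathbb N$, for $m\in M$, $p,p'\in P$, $v\in\Upsilon$ and $\sigma\in\Sigma$.

These must satisfy the following conditions.

- **(W1)** $w(m_0,p_0)=1$, and $w(m_0,p)=0$ for $p\ne p_0$.
- **(W2)** $\sum_p w(m,p)\ge1$ for every $m$.
- **(W3)** If $w(m,p,v,\sigma,p')>0$, then $\mu(m,\sigma)$ is defined and $p\xrightarrow{v,\sigma}p'$.
- **(W4)** $\sum_{\sigma,p'}w(m,p,v,\sigma,p')\le w(m,p)$ for all $m,p,v$.
- **(W5)** $\sum_{p,v}w(m,p,v,\sigma,p')=w(\mu(m,\sigma),p')$ for all $p'$, whenever $\mu(m,\sigma)$ is defined.
- **(R)** For all $p\in P$ and $v\in\Upsilon$ there are $\sigma\in\Sigma$ and $p'\in P$ with $p\xrightarrow{v,\sigma}p'$.

The vector $w(m,\cdot)$ describes a nonempty group of nodes that together cover $L(\mathcal D_{q_m})$. By (W4) no child is used twice. By (W5) the children supply the group needed after each letter, possibly from parents in different states. Condition (R) handles the children that are not used.

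If $B$ has a single state, of color 0, then $P=\{p_0\}$. Taking the least $w(m,p_0)$ with $q_m=q$ then gives a weight distribution as in Section 3.

**Theorem 3.** *For every $\mathcal D$ and every DPW $B$ the following are equivalent.*

1. *$(\mathcal D,B)$ has a solution.*
2. *There is a vector weight-ranking for $\mathcal D$ and $B$.*
3. *$(\mathcal D,B)$ has a finite-state solution.*

*A vector weight-ranking yields a solution with $|P|+\sum_{m,p}w(m,p)$ states.*

*Proof.* The implication $3\Rightarrow1$ is immediate.

$2\Rightarrow3$. We build a Mealy machine. Its states are the elements of $P$ and the triples $(m,p,i)$ with $1\le i\le w(m,p)$. The initial state is $(m_0,p_0,1)$.

A *slot* is a pair of a triple and an input. For fixed $m,p,v$ there are $w(m,p)$ slots $((m,p,i),v)$. By (W4) we can reserve $w(m,p,v,\sigma,p')$ of them for each pair $(\sigma,p')$, with no slot reserved twice.

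Now fix $m,\sigma,p'$ with $\mu(m,\sigma)$ defined. By (W5), there is a bijection between the slots of memory $m$ reserved for $(\sigma,p')$ and the triples $(\mu(m,\sigma),p',j)$. On such a slot the machine outputs $\sigma$ and moves to the corresponding triple. On unreserved slots, and in the states of $P$, it uses (R) to choose an output and a next state in $P$.

Every transition is a step between ranked states, by (W3) and (R). So the machine realizes $B$ by (F1).

For $u\in L(\mathcal D)$, let $m_u$ be the memory value reached from $m_0$ on $u$. We claim that every triple $(m_u,p,i)$ is reached by an input sequence with output word $u$. For $u=\varepsilon$ this is (W1). For $u\sigma$ it follows by induction, since every triple of memory $\mu(m_u,\sigma)$ is entered with output $\sigma$ from a triple of memory $m_u$. By (W2) a triple of memory $m_u$ exists, so $u$ is covered.

$1\Rightarrow2$. Let $\tau$ be a solution.

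*Ranking the nodes.* For $j\in O$, write $y\prec_j x$ if $y$ is a proper descendant of $x$ and the least color on the path from $x$ to the parent of $y$, both included, is $j$. An infinite descending chain would give a rejected branch. So $\prec_j$ is well-founded, and we can define the ordinals

$$d_x(j)=\sup\{d_y(j)+1: y\prec_j x\}.$$

If the color of $x$ is at least $j$, then $y\prec_j xv$ implies $y\prec_j x$, so $d_x(j)\ge d_{xv}(j)$. If the color of $x$ is $j$, then $xv\prec_j x$ and the inequality is strict. Thus $p(x)=(s(x),d_x)$ satisfies

$$p(x)\xrightarrow{v,\ \tau(xv)}p(xv)\qquad\text{for all }x\text{ and }v. \tag{2}$$

*Choosing the memory.* For $u,u'\in L(\mathcal D)$, write $u\preceq u'$ if $\eta(q_0,u)=\eta(q_0,u')$ and there is an injection $h:X_u\to X_{u'}$ with $p(x)\sqsubseteq p(h(x))$ for all $x\in X_u$. The order $\sqsubseteq$ is a wqo on $\{p(x):x\in\Upsilon^*\}$. By Higman's lemma, $\preceq$ is a wqo on $L(\mathcal D)$.

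Call $M\subseteq L(\mathcal D)$ *closed* if $\varepsilon\in M$ and every word $m\sigma\in L(\mathcal D)$ with $m\in M$ is $\preceq$-above a member of $M$. A finite closed set exists: take a finite set that has an element below each word of $L(\mathcal D)$, and add $\varepsilon$. Fix any finite closed $M$. Put $m_0=\varepsilon$ and $q_m=\eta(q_0,m)$. For $m\sigma\in L(\mathcal D)$, choose $\mu(m,\sigma)\in M$ with $\mu(m,\sigma)\preceq m\sigma$, and an injection

$$h_{m,\sigma}:X_{\mu(m,\sigma)}\to X_{m\sigma}$$

that witnesses this.

*Defining the weights.* Let $P$ consist of the $p(x)$ with $x\in\bigcup_{m\in M}X_m$, together with the finitely many $\sqsubseteq$-minimal elements of $\{p(x):x\in\Upsilon^*\}$. Put $p_0=p(\varepsilon)$. Condition (R) follows from (2) and (F2).

Let $w(m,p)$ be the number of $x\in X_m$ with $p(x)=p$. Then (W1) holds, and (W2) holds because $\tau$ covers $L(\mathcal D)$.

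Let $w(m,p,v,\sigma,p')$ be the number of $y\in X_{\mu(m,\sigma)}$ such that $p(y)=p'$ and $h_{m,\sigma}(y)=xv$ for a node $x$ with $p(x)=p$. Such an $x$ lies in $X_m$. The weight is $0$ if $\mu(m,\sigma)$ is undefined.

Since $p(y)\sqsubseteq p(xv)$, condition (W3) follows from (2) and (F2). For fixed $m$ the sets $X_{m\sigma}$ are disjoint, so $(\sigma,y)\mapsto h_{m,\sigma}(y)$ is injective. This gives (W4). Each $y\in X_{\mu(m,\sigma)}$ is counted for exactly one pair $(p,v)$, which gives (W5).

Only finitely many ordinals occur in $P$. Replace each by its position among them. This preserves all comparisons and makes the ranks natural numbers. ∎

**Corollary 1.** *The set of pairs $(\mathcal D,B)$ that have a solution is recursively enumerable.*

*Proof.* Enumerate the Mealy machines. Whether a machine realizes $B$ is a model-checking question, and whether it covers $L(\mathcal D)$ is an inclusion between finite automata. Both can be tested in exponential time. ∎

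### 4.2 Coverability and Reset Machines

A *reset machine* $R$ has a finite set $C$ of counters over $\mathbb N$ and finitely many locations, one of which, $\ell_0$, is initial. Each location carries one of the following instructions.

- $\mathtt{inc}\ c;\ \mathtt{goto}\ \ell'$.
- $\mathtt{reset}\ c;\ \mathtt{goto}\ \ell'$, which sets $c$ to zero.
- $\mathtt{dec}\ c;\ \mathtt{goto}\ \ell'$, which blocks if $c$ is zero.
- $\mathtt{goto}\ \ell^0\ \mathtt{or}\ \ell^1$, a nondeterministic choice.
- $\mathtt{accept}$, which has no successor.

A configuration is a pair $(\ell,\nu)$ with $\nu\in\mathbb N^C$. A run is *accepting* if it ends at an $\mathtt{accept}$ location.

A location is *plain* if it carries an increment or a reset. We assume that $\ell_0$ and all successors of decrements and choices are plain. This can be arranged by inserting resets of an unused counter.

Let $\Upsilon=\{0,1,2\}$ and $\Sigma=\{0,1\}$. We represent a configuration by the nodes that share an output word. There is one *leader*, and one node for each unit of each counter. At a decrement of $c$, only a node of $c$ can supply the output 1, and it does so at the expense of its own continuation. At a choice, the leader can supply all continuations of one output letter. The simulation then has to continue under the other letter.

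The transition structure $A_R$ has two sinks $\top$ and $\bot$, a state $\mathsf{idle}$, and states $(\ell,e)$ for $e\in C\cup\{*\}$, where $*$ marks the leader. From $\mathsf{idle}$, every letter $(v,1)$ leads to $\top$. The transitions from $(\ell,e)$ are given in the table. All unlisted transitions from states other than $\top$ lead to $\bot$.

| Instruction at $\ell$ | Letter | Target |
|---|---|---|
| $\mathtt{inc}\ c$ or $\mathtt{reset}\ c$ | $(v,1)$, any $v$ | $\top$ |
| | $(0,0)$, unless the instruction resets $e$ | $(\ell',e)$ |
| | $(1,0)$, if the instruction is $\mathtt{inc}\ c$ and $e=*$ | $(\ell',c)$ |
| $\mathtt{dec}\ c$ | $(0,0)$ | $(\ell',e)$ |
| | $(1,0)$ or $(2,0)$ | $\mathsf{idle}$ |
| | $(0,1)$, if $e=c$ | $\top$ |
| $\mathtt{goto}\ \ell^0\ \mathtt{or}\ \ell^1$ | $(i,i)$, for $i\in\{0,1\}$ | $(\ell^i,e)$ |
| | $(2,\sigma)$, any $\sigma$, if $e=*$ | $\top$ |
| | $(2,\sigma)$, any $\sigma$, if $e\ne*$ | $\mathsf{idle}$ |
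| $\mathtt{accept}$ | any | $\top$ |

A finite set of nodes *encodes* $(\ell,\nu)$ if it consists of one node in state $(\ell,*)$, exactly $\nu(c)$ nodes in state $(\ell,c)$ for each $c$, and, only if $\ell$ is plain, any number of nodes in state $\mathsf{idle}$. The set is *bounded by* $(\ell,\nu)$ if the same holds with "at most one" and "at most $\nu(c)$".

**Lemma 2.** *Fix a set of roots that encodes $(\ell,\nu)$.*

1. *Some forest on these roots avoids $\bot$ and covers $\Sigma^*$ if and only if $R$ has an infinite or accepting run from $(\ell,\nu)$.*
2. *Some forest on these roots reaches $\top$ on every branch and covers $\Sigma^*$ if and only if $R$ has an accepting run from $(\ell,\nu)$.*

*Proof.* $\Leftarrow$ Fix a run that is infinite or accepting. At every node in state $\top$, let the child in direction $v$ output $\min(v,1)$. A node in state $\top$ with output word $u$ then covers $u\Sigma^*$.

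We build words $u_0=\varepsilon,u_1,\ldots$ such that $X_{u_t}$ encodes the $t$-th configuration of the run. The children of $X_{u_t}$ are labeled according to the current instruction.

- *Increment or reset.* A child outputs 0 if this does not lead to $\bot$. Otherwise it outputs 1 and enters $\top$. Child 2 of the leader is of the second kind. Put $u_{t+1}=u_t0$.
- *Decrement of $c$.* The run does not block, so there is a node of $c$. Child 0 of one such node outputs 1 and enters $\top$. All other children of $X_{u_t}$ output 0. Put $u_{t+1}=u_t0$.
- *Choice, where the run takes $\ell^i$.* Children 0, 1 and 2 of every node output $0$, $1$ and $1-i$, respectively. Put $u_{t+1}=u_ti$. Among the children with output $1-i$, child 2 of the leader is in $\top$. The others are idle or at a plain location. We let all their children output 1 and enter $\top$.
- *Accept.* Every child $v$ outputs $\min(v,1)$ and enters $\top$, and the construction ends.

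In the first three cases, the table shows that $X_{u_{t+1}}$ encodes the next configuration. No node is in $\bot$. Every word is either some $u_t$ or extends the output word of a node in $\top$, so $\Sigma^*$ is covered. If the run is accepting, all sufficiently deep nodes are in $\top$.

$\Rightarrow$ Take a forest that avoids $\bot$ and covers $\Sigma^*$. A forest as in item 2 has these properties, since both $\top$ and $\bot$ are sinks. We build a run and words $u_0=\varepsilon,u_1,\ldots$ such that $X_{u_t}$ is bounded by the $t$-th configuration.

- *Increment or reset.* Execute the instruction and put $u_{t+1}=u_t0$. Idle nodes and nodes of a counter being reset have no child with output 0. Every other node has at most one such child of its own kind. At an increment, the leader adds at most one node of $c$.
- *Decrement of $c$.* The word $u_t1$ is covered, so child 0 of some node of $c$ outputs 1. Hence the counter is positive and the decrement can be executed. That child is missing from $X_{u_t0}$, so this set is bounded by the next configuration. Put $u_{t+1}=u_t0$.
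- *Choice.* At most one child of $X_{u_t}$ is in $\top$. Choose $i$ so that no child with output $i$ is in $\top$. Each child with output $i$ is then idle, or is child $i$ of a node in some $(\ell,e)$ and has state $(\ell^i,e)$. Move to $\ell^i$ and put $u_{t+1}=u_ti$.

If the construction meets an $\mathtt{accept}$ location, the run is accepting. Otherwise it is infinite, which proves item 1. In that case the sets $X_{u_t}$ are finite and nonempty, contain no node in $\top$, and each contains the parents of the next. By König's lemma some branch never reaches $\top$. This proves item 2. ∎

### 4.3 Coverability with Büchi Realizability

We use a variant of a result of Mayr [May03]. Appendix A gives the proof, which follows his budget construction. For a distinguished counter $b$, let $\nu_n$ assign $n$ to $b$ and $0$ to all other counters.

**Lemma 3.** *Given a reset machine without $\mathtt{accept}$ locations, it is $\Sigma^0_1$-hard to decide whether it has an infinite run from $(\ell_0,\nu_n)$ for some $n$.*

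We start one simulation for each $n$, after the output word $0^{n+1}1$. A separate part of the tree, subject to a reachability condition, can cover the words of finitely many of these simulations.

**Theorem 4.** *Deciding whether $(\mathcal D,B)$ has a solution is $\Sigma^0_1$-complete for DBWs and for DPWs. Hardness holds with $\Upsilon=\{0,1,2\}$, $\Sigma=\{0,1\}$ and $L(\mathcal D)=\Sigma^*$, for weak automata that require a safety property if the first input is 0, and "eventually output 1" otherwise.*

*Proof.* Membership is Corollary 1. Let $R$ be as in Lemma 3. We obtain $B$ from $A_R$ by adding four states, with $\mathsf{init}$ initial.

| State | Transitions |
|---|---|
| $\mathsf{init}$ | $(0,0)\mapsto\mathsf{gen}$; for $v\ne0$, $(v,0)\mapsto\mathsf{wait}$ and $(v,1)\mapsto\top$ |
| $\mathsf{wait}$ | for all $v$, $(v,0)\mapsto\mathsf{wait}$ and $(v,1)\mapsto\top$ |
| $\mathsf{gen}$ | $(0,0)\mapsto\mathsf{gen}$; $(1,0)\mapsto\mathsf{pool}$; $(2,1)\mapsto(\ell_0,*)$ |
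| $\mathsf{pool}$ | $(0,0)\mapsto\mathsf{pool}$; $(1,1)\mapsto(\ell_0,b)$; $(2,1)\mapsto\mathsf{idle}$ |

Unlisted transitions lead to $\bot$. The states $\mathsf{wait}$ and $\bot$ have color 1, and all others have color 0. So $B$ has the form in the statement.

In a system that avoids $\bot$, the outputs of the node $0$ and of all children of $\mathsf{gen}$ and $\mathsf{pool}$ nodes are forced. Within the subtree of the node $0$, the nodes with output word $0^{n+1}$ are therefore one $\mathsf{gen}$ node and $n$ $\mathsf{pool}$ nodes. Let $Y_n$ be the set of nodes of this subtree with output word $0^{n+1}1$. Then $Y_n$ encodes $(\ell_0,\nu_n)$.

Suppose that there is a solution. No branch stays in $\mathsf{wait}$, so by König's lemma there are finitely many $\mathsf{wait}$ nodes. Every node with output word $0^{n+1}$ outside the subtree of $0$ is a $\mathsf{wait}$ node. Thus $X_{0^{n+1}1}=Y_n$ for large $n$. For such $n$, the forest rooted at $Y_n$ avoids $\bot$ and covers $\Sigma^*$. By Lemma 2, $R$ has an infinite run from $(\ell_0,\nu_n)$.

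Conversely, suppose that $R$ has an infinite run from some $(\ell_0,\nu_n)$. The same instructions can be executed from larger counter values. So there is $N\ge1$ such that an infinite run exists for every $n\ge N$. We define a solution in three parts.

- The node $2$ outputs 1. The nodes $1^j$ for $1\le j\le N$ output 0, and all their other children output 1. Below nodes in $\top$ we output $\min(v,1)$ on input $v$. Every branch with a nonzero first input reaches $\top$, and $0^j1\Sigma^*$ is covered for $0\le j\le N$.
- For $n\ge N$, attach to $Y_n$ the forest of Lemma 2. This covers $0^{n+1}1\Sigma^*$.
- For $n<N$, all children of $Y_n$ output 1. They enter $\top$ because $\ell_0$ is plain.

The $\mathsf{gen}$ nodes cover $0^+$. Hence $\Sigma^*$ is covered. No node is in $\bot$ and no branch stays in $\mathsf{wait}$, so the system realizes $B$. ∎

**Corollary 2.** *No computable function of the size of a solvable pair $(\mathcal D,B)$ bounds the number of states of its smallest solution, or the least $|M|$ in a vector weight-ranking. This holds already for the instances of Theorem 4.*

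**Corollary 3.** *For fixed alphabets, covering $\Sigma^*$ while realizing a given DBW is undecidable if and only if $|\Upsilon|>|\Sigma|\ge2$. For $|\Upsilon|=|\Sigma|=2$, there is a fixed two-state $\mathcal D$ such that covering $L(\mathcal D)$ while realizing a given DBW is undecidable.*

Both corollaries are proved in Appendix B.

### 4.4 Coverability with Safety or Reachability

The specification in Theorem 4 combines a safety property with a reachability property. Either kind alone gives a decidable problem.

For the lower bound we use Schnoebelen's theorem that coverability and termination of reset Petri nets are ACKERMANN-hard ([Schn10], see also [Schm16]). In our terms, the following two problems are ACKERMANN-hard for runs that start in $\ell_0$ with all counters zero:

- whether a reset machine has an accepting run;
- whether a reset machine without $\mathtt{accept}$ locations has an infinite run.

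**Theorem 5.** *Deciding whether $(\mathcal D,B)$ has a solution is ACKERMANN-complete for safety automata $B$, and also for reachability automata $B$. Both lower bounds hold with $|\Upsilon|=3$, $|\Sigma|=2$ and $L(\mathcal D)=\Sigma^*$.*

*Proof.* *Lower bounds.* Start $A_R$ in $(\ell_0,*)$. Read it as a safety automaton with sink $\bot$ for the second problem, and as a reachability automaton with sink $\top$ for the first. Lemma 2 gives the two reductions.

*Upper bound for safety.* Let $\tau$ be a solution. For $u\in L(\mathcal D)$, let $\alpha_u\in\mathbb N^S$ count the nodes of $X_u$ by state. Its entries are at most $k^{|u|}$. No node has an odd color, so all ranks in the proof of Theorem 3 are zero. Thus $u\preceq u'$ means exactly that $(\eta(q_0,u),\alpha_u)\le(\eta(q_0,u'),\alpha_{u'})$.

Let $M$ be the set of words of $L(\mathcal D)$ whose prefixes, in increasing order, form a bad sequence for $\preceq$. By Theorem 1, these words are shorter than a bound $N=\mathrm{Ack}(f(n))$, where $n$ is the size of the instance. The set $M$ contains $\varepsilon$ and all prefixes of its members. If $m\in M$ and $m\sigma\in L(\mathcal D)\setminus M$, then $m\sigma$ is above a prefix of $m$. So $M$ is closed.

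The construction of Theorem 3 applied to $M$ has $|P|\le|S|$. The sum of its weights $w(m,p)$ is at most the number of nodes of depth less than $N$. Hence there is a solution with at most $|S|+(k+1)^N$ states. Testing all machines of this size takes time elementary in $N$ and $n$.

*Upper bound for reachability.* Compute the set $W$ of states from which $B$ is realizable, by solving a finite reachability game. It contains $\top$. If $s_0\notin W$, there is no solution.

Call $(q,\alpha)\in Q\times\mathbb N^W$ *solvable* if some forest with $\alpha(s)$ roots in each state $s$ reaches $\top$ on every branch and covers $L(\mathcal D_q)$. A *split* of $\alpha$ assigns outputs to all children of these roots so that their states lie in $W$. It determines vectors $\beta_\sigma$ that count, by state, the children with output $\sigma$. We define sets $U_0\subseteq U_1\subseteq\cdots$.

- $U_0$ contains $(q,\alpha)$ if a forest of $\alpha(\top)$ trees, with no specification, can cover $L(\mathcal D_q)$.
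- $U_{i+1}$ consists of $U_i$ and all $(q,\alpha)$ with $\alpha\ne0$ that have a split with $(\eta(q,\sigma),\beta_\sigma)\in U_i$ whenever $\eta(q,\sigma)$ is defined.

By induction every element of $U_i$ is solvable, since nodes that are not needed for covering lie in $W$ and can follow a realizing strategy. Conversely, take a forest showing that $(q,\alpha)$ is solvable. All its states lie in $W$. By König's lemma, all its nodes at some depth $t$ are in $\top$. Let $\alpha_u$ count $X_u$ by state. Downward induction on $|u|\le t$ gives $(\eta(q,u),\alpha_u)\in U_{t-|u|}$ for $u\in L(\mathcal D_q)$. So $\bigcup_iU_i$ is the set of solvable pairs.

Each $U_i$ is upward closed, because from a state of $W$ every input has an output that stays in $W$.

We next bound the minimal elements. By Lemma 1, the least number of trees that cover $L(\mathcal D_q)$, if it exists, is the optimum of an integer program of polynomial size. A feasible integer program has a solution of polynomial bit length [Pap81]. So the minimal elements of $U_0$ have at most $K$ roots, where $K\ge1$ is at most exponential in the size of the instance.

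We claim that the minimal elements of $U_i$ have at most $K|\Sigma|^i$ roots. Take $(q,\alpha)\in U_{i+1}\setminus U_i$ and a split that witnesses this. For each $\sigma$ with $\eta(q,\sigma)$ defined, mark a set of children with output $\sigma$ that forms a minimal element of $U_i$ at $\eta(q,\sigma)$. Keep only the roots with a marked child, or a single root if nothing is marked. The result is an element of $U_{i+1}$ below $(q,\alpha)$ with at most $K|\Sigma|^{i+1}$ roots. This proves the claim.

As long as $U_{i+1}\ne U_i$, choose a minimal element $a_i$ of $U_{i+1}$ outside $U_i$. By upward closure, $a_0,a_1,\ldots$ is bad. Theorem 1, with $n\ge K|\Sigma|$, bounds its length by a number $N$ that is Ackermannian in the size of the instance. Once $U_{i+1}=U_i$ the chain is constant, so $U_N=\bigcup_iU_i$.

It remains to test whether $U_N$ contains $q_0$ paired with one root in state $s_0$. We do so by recursion on the definition. The recursion has depth $N$, its vectors have at most $k^N$ roots, and membership in $U_0$ is decided by Lemma 1. The time is elementary in $N$ and the size of the instance. ∎

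## 5 Conclusions and Future Work

The questions of [CP18] about memory and about richer specifications have the following answers. Weights and ranks characterize coverability for every ω-regular specification, once the weights are vectors. Finite memory always suffices. For Büchi specifications its size has no computable bound, and the existence of a solution is undecidable. A search through finite-state machines of growing size therefore finds a solution whenever there is one, but no algorithm can recognize all the unsolvable instances.

Our reductions use specifications that tie the outputs closely to the inputs. It would be useful to find restrictions on this dependence that keep liveness assumptions and guarantees and restore decidability. We also leave open the exact complexity of simple covering when the required language is given by a nondeterministic automaton.

## A Proof of Lemma 3

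We reduce from the halting problem for deterministic two-counter machines started with zero counters. The reset machine has the two counters $c_1,c_2$, a budget $b$, and a clock $t$. The simulation of every instruction begins with $\mathtt{dec}\ b;\ \mathtt{inc}\ t$ and continues as follows.

- An increment of $c$ becomes $\mathtt{dec}\ b;\ \mathtt{inc}\ c$.
- A conditional decrement of $c$ becomes a choice. One option executes $\mathtt{dec}\ c;\ \mathtt{inc}\ b$ and takes the nonzero branch. The other executes $\mathtt{reset}\ c$ and takes the zero branch.
- At the halting instruction, for each $e\in\{c_1,c_2,t\}$ in turn, the machine repeats $\mathtt{dec}\ e;\ \mathtt{inc}\ b$ any number of times and then resets $e$. It then restarts the simulation.

Suppose that the two-counter machine halts. A sufficiently large budget allows a faithful simulation, after which the whole budget can be returned to $b$. Repeating this gives an infinite run.

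Conversely, consider an infinite run from $(\ell_0,\nu_n)$. Increments and decrements occur in pairs that move one unit between counters. So the sum of the counters is at most $n$, and it drops permanently whenever a nonzero counter is reset. Hence, from some point on, only zero counters are reset.

Each transfer loop at the halting instruction is finite. Between restarts, $t$ grows with every simulated instruction and cannot exceed $n$. So the run restarts infinitely often. A sufficiently late round starts with $c_1=c_2=0$, takes a zero branch only when the counter is zero, and reaches the halting instruction. Thus the two-counter machine halts. ∎

## B Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* A computable bound on the number of states would turn the enumeration of Corollary 1 into a decision procedure, contradicting Theorem 4.

Now consider a vector weight-ranking with memory $M$. By (W4) and (W5), the total weight $\sum_pw(m,p)$ grows by a factor of at most $k$ in one update. By (W1), it is therefore at most $k^{|M|}$ at every memory value reachable from $m_0$. By (R) and (F1), $B$ is realizable from every state that occurs in $P$. Parity games have positional winning strategies [EJ91], so in the machine of Theorem 3 we can replace the states in $P$ by at most $|S|$ states. This gives a solution with at most $|M|k^{|M|}+|S|$ states. A computable bound on $|M|$ would thus give one on the number of states. ∎

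*Proof of Corollary 3.* We first treat the decidable cases of covering $\Sigma^*$.

- If $|\Sigma|=1$, every system covers $\Sigma^*$, and the problem is ordinary realizability.
- If $|\Upsilon|<|\Sigma|$, no system covers the words of length one.
- If $|\Upsilon|=|\Sigma|$, a system covers $\Sigma^*$ exactly when it is a bijection on each level, that is, when siblings always have distinct outputs. The problem is then a finite parity game in which the system picks a bijection $\Upsilon\to\Sigma$ and the environment picks an input.

Let $|\Upsilon|>|\Sigma|\ge2$, with $\{0,1,2\}\subseteq\Upsilon$ and $\{0,1\}\subseteq\Sigma$. Assign to each additional output $a$ its own additional input $v_a$. From an automaton $B$ of Theorem 4 we build a DBW $B'$. While the inputs lie in $\{0,1,2\}$, it requires outputs in $\{0,1\}$ and simulates $B$. At the first other input it stops the simulation. If that input is some $v_a$, it accepts exactly when the current output is $a$. Otherwise it accepts exactly when the current output and all later outputs are 0.

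A solution for $B$ extends to a solution for $B'$. Indeed, if $x\in\{0,1,2\}^*$ has output word $u$, then the subtree of $xv_a$ can cover $ua\Sigma^*$. Conversely, in a solution for $B'$, only nodes in $\{0,1,2\}^*$ can have an output word in $\{0,1\}^*1$. Every binary word is a prefix of such a word. So the restriction to these nodes is a solution for $B$.

For the last claim, start from the case of four inputs and two outputs, and identify the inputs with pairs of bits. Build a DBW over binary alphabets that reads two letters at a time. It requires the first output of each pair to be 0, and passes the two input bits and the second output to the original automaton. Let $\mathcal D$ be the two-state automaton for the words whose first, third, and all further odd-numbered letters are 0. Grouping steps in pairs is a bijection between the solutions of the two instances. ∎
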